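\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\tilde{\mathbf{H}}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Int}{\operatorname{int}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\title{Obstructions to learning reversible symplectic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks of the form $R\circ g^{-1}\circ R\circ g$ are exactly time-reversible, and have been proposed as universal approximators of reversible symplectic maps. We show that with three or more degrees of freedom they are not universal, whatever the layers of $g$. The obstruction comes from a symplectic converse to the fixed point theorem of P.~A.~Smith: an $n$-manifold is the fixed set of an anti-symplectic involution of the standard $\R^{2n}$ if and only if it is parallelisable and has the mod $2$ homology of a point. For maps that are homogeneous at infinity, we prove that the networks are universal precisely when $n\le 2$, and that one additional fixed layer makes them universal for every $n$.
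\end{abstract}

\noindent\textbf{Keywords:} Physics-informed machine learning, time-reversal symmetry, universal approximation, anti-symplectic involutions, Weinstein manifolds

\section{Introduction}\label{sec:intro}

A network with a physical structure built into it cannot violate that structure, however scarce the data. The risk is that it also loses the ability to represent some of the systems that have the structure. In this paper, we examine this risk for time-reversible symplectic dynamics, the class that contains the symmetric Poincar\'e maps of classical mechanics \citep{LR}.

We work in $\R^{2n}$ with the forms $\lambda_0=\frac12\sum_j(p_j\,dq_j-q_j\,dp_j)$ and $\omega_0=d\lambda_0$. A map is \emph{symplectic} if it preserves $\omega_0$, and \emph{anti-symplectic} if it changes the sign of $\omega_0$.\footnote{Maps and manifolds are $C^\infty$ unless stated otherwise.} The basic anti-symplectic map is the reversal of momenta, $R(q,p)=(q,-p)$. An invertible map $\T$ is \emph{reversible} if $R\circ\T=\T^{-1}\circ R$, that is, if
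\[
S=R\circ\T
\]
is an involution. Reversible symplectic maps thus correspond one-to-one to anti-symplectic involutions.

\citet{VWTKL} proposed to learn such maps with networks of the form
\begin{equation}\label{eq:fact}
R\circ g^{-1}\circ R\circ g,
\end{equation}
where $g$ is a composition of trainable invertible layers. Their Theorem~3.1 asserts that a reversible symplectic diffeomorphism has the form \eqref{eq:fact} whenever it is isotopic to the identity through such maps, and they deduce universal approximation from it. Now $\T$ has the form \eqref{eq:fact} exactly when $S=g^{-1}\circ R\circ g$. The question behind the architecture is therefore geometric: how far can an anti-symplectic involution of the standard phase space be from the linear one?

We obtain the following answers.
\begin{itemize}
\item We determine all the manifolds that occur as fixed sets of anti-symplectic involutions of $(\R^{2n},\omega_0)$. They are the parallelisable $n$-manifolds with the mod $2$ homology of a point, with no finiteness assumption (Theorem~\ref{thm:sets}).
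\item For every $n\ge3$, some reversible symplectic maps lie at a positive uniform distance, on the unit ball, from all maps \eqref{eq:fact}. This holds even if $g$ may be any homeomorphism. The maps that can be approximated are nowhere dense (Theorem~\ref{thm:fail}).
\item These counterexamples are homogeneous at infinity. For such targets the networks are universal when $n\le2$ (Theorem~\ref{thm:low}). For $n\ge3$ they become universal after one fixed layer is inserted, and this layer must have infinite topological complexity (Theorem~\ref{thm:repair}).
\item Without a condition at infinity, every reversible symplectic map has the form \eqref{eq:fact} if and only if $n=1$. In particular, the standard $\R^4$ has an anti-symplectic involution that is not even topologically linear (Theorem~\ref{thm:four}).
\end{itemize}
We do not decide whether the networks approximate \emph{every} reversible symplectic map of $\R^4$.

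\section{Setup}\label{sec:setup}

The target space $\HH$ consists of all reversible symplectic diffeomorphisms of $\R^{2n}$. The hypothesis space $\HH_\ell\subset\HH$ of \citet{VWTKL} consists of the maps \eqref{eq:fact} in which $g$ is a composition of $\ell$ polynomial H\'enon maps $(x,y)\mapsto(y,-x+\nabla V(y))$. Unless stated otherwise, approximation means $C^\infty$-approximation on compact sets. By \citet{Tu}, compositions of polynomial H\'enon maps approximate every symplectomorphism of $\R^{2n}$, and their inverses then approximate its inverse. Hence $\bigcup_\ell\HH_\ell$ has the same closure as the set of all maps \eqref{eq:fact} with $g$ symplectic.

\begin{dfn}
The \emph{symmetry set} of a reversible map $\T$ is
\[
L(\T)=\Fix(R\circ\T)=\{x\mid \T(x)=R(x)\}.
\]
A map $\T\in\HH$ is \emph{homogeneous at infinity} if $\T(sx)=s\T(x)$ for all $s\ge1$ and all sufficiently large $|x|$. Equivalently, $\T^*\lambda_0=\lambda_0$ outside a compact set.
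\end{dfn}

A space is \emph{mod $2$ acyclic} if it has the $\Z_2$-homology of a point. For $\T\in\HH$, the set $L(\T)$ is a properly embedded Lagrangian submanifold, and it is mod $2$ acyclic by Smith's theorem \citep[Chapter III]{Br}. In particular it is not empty. The symmetry set of a map \eqref{eq:fact} is $g^{-1}(\R^n\times0)$, which is homeomorphic to $\R^n$.

The isotopy hypothesis of \citet[Theorem 3.1]{VWTKL} holds for every $\T\in\HH$. Indeed, every linear anti-symplectic involution is symplectically conjugate to $R$ \citep{AF}, and the affine symplectic group is connected. We may therefore assume that $S(0)=0$ and $d_0S=R$. Then
\begin{equation}\label{eq:alex}
S_s(x)=s^{-1}S(sx),\qquad S_0=R,
\end{equation}
is a smooth path of anti-symplectic involutions from $R$ to $S$. The proof of that theorem obtains $g$ by integrating a vector field derived from such a path, but the field need not be complete. Our examples show that this gap cannot be closed for $n\ge2$.

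Involutions of this kind have been studied before, mostly with rigidity as the outcome. \citet{KS} treat closed rational four-manifolds. \citet{KK} show that, for $n\ge6$, an exact anti-symplectic involution of a Liouville filling of the standard sphere has a disc as its fixed set, provided that it is standard on the boundary. In the other direction, \citet{KZ} obtain non-linear Hamiltonian actions on symplectic vector spaces from exotic smooth actions on Euclidean spaces. Likewise, the cotangent lift of a smooth involution of $\R^n$ is a reversible symplectic map. Its symmetry set is a conormal bundle, and so is diffeomorphic to an open subset of $\R^n$. This does not suffice for our obstruction, which needs a punctured closed manifold that is not simply connected. The topological converse to Smith's theorem is due to \citet{Jo}. We combine his method with the handle theory of \citet{El90} and \citet{We}, and with the flexibility results of \citet{Mu} and \citet{CE}.

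\section{Symmetry sets of reversible symplectic maps}\label{sec:sets}

In this section we construct a symplectic manifold with an involution around a prescribed fixed set. We then forget the involution and recognise the manifold as $\R^{2n}$.

\subsection{Flexible Weinstein manifolds}

We follow the terminology of \citet{CE}. A \emph{Weinstein manifold} carries a symplectic form $\omega=d\lambda$ whose Liouville field $Z$, defined by $\iota_Z\omega=\lambda$, is complete and gradient-like for an exhausting Morse function. A \emph{Weinstein domain} is a regular sublevel set. In dimension $2n$ these are built from handles of index $k\le n$, attached along isotropic $(k-1)$-spheres with framed symplectic normal bundles. The structure is \emph{flexible} if it can be cut into elementary cobordisms in each of which the attaching spheres of the $n$-handles form a loose link. This means that each sphere has a loose chart that misses the other spheres.

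Call a function \emph{admissible} if it has no critical points of index greater than $n$. Paths of Morse functions may have births and deaths. On an open manifold, a path must be a finite concatenation of paths along each of which an exhausting sequence of sublevel sets stays regular. We use three facts, all for $n\ge3$.
\begin{itemize}
\item[(F1)] A Legendrian submanifold of a contact $(2n-1)$-manifold can be given a loose chart in any neighbourhood $U$ of any of its points. This is done by a Legendrian regular homotopy that is supported in $U$ and ends at an embedding (\citealp{Mu}; \citealp[Proposition 2.7]{CE2}).
\item[(F2)] Two flexible structures on the same $2n$-dimensional manifold or domain are Weinstein homotopic if their symplectic forms are homotopic through nondegenerate forms and their Morse functions are joined by a path of admissible functions \citep[Theorem 1.2]{CE2}. Homotopic Weinstein manifolds are symplectomorphic. For the completions of homotopic domains, the symplectomorphism can be chosen to match the Liouville forms outside a compact set \citep[Proposition 11.8]{CE}.
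\item[(F3)] Any two admissible Morse functions on a compact $2n$-dimensional cobordism are joined by a path of admissible functions. This is the two-index theorem of Hatcher and Wagoner; see \citet[Chapter 9]{CE}.
\end{itemize}

\begin{lem}\label{lem:rec}
A contractible flexible Weinstein manifold $X$ of dimension $2n\ge6$ is symplectomorphic to $(\R^{2n},\omega_0)$. If $X$ is the completion of a flexible domain, the symplectomorphism can be chosen to take its Liouville form to $\lambda_0$ outside a compact set.
\end{lem}

\begin{proof}
Let $A$ be a regular sublevel set. Then $X$ is obtained from $X\setminus\Int A$ by attaching handles of index at least $n\ge3$, so $X\setminus\Int A$ is simply connected. By \citet{St}, we may identify $X$ with $\R^{2n}$ as an oriented smooth manifold. The two symplectic forms are homotopic through nondegenerate forms, since the base is contractible. By (F2), it remains to join the Morse function of $X$ to $|x|^2$ through admissible functions.

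Choose regular sublevel sets $A_i$ and round balls $B_i$ that exhaust $X$, with $A_i\subset\Int B_i$ and $B_i\subset\Int A_{i+1}$. We claim that each cobordism $W$ between consecutive members of this sequence is $(n-1)$-connected relative to its outer boundary. For $W=A_{i+1}\setminus\Int B_i$ this holds because $(A_{i+1},\partial A_{i+1})$ is $(n-1)$-connected. For $W=B_i\setminus\Int A_i$, the ball is obtained from $W$ by attaching handles of index at least $n$. So $W$ is $(n-2)$-connected, and Alexander duality gives
\[
\pi_{n-1}(W)=H_{n-1}(W)=H^n(A_i)=H^{n+1}(X,A_i)=0.
\]
This proves the claim.

Since $n-1\le 2n-4$, the geometrical connectivity theorem of \citet{Wa} builds each $W$ on its outer boundary with handles of index at least $n$. Hence there is an admissible exhausting function $\phi$ having all $A_i$ and $B_i$ as regular sublevel sets. Applying (F3) to the pieces cut out by the $\partial A_i$ joins the given function to $\phi$. Applying it to the pieces cut out by the $\partial B_i$ joins $\phi$ to $|x|^2$.

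For the last statement, the domain is contractible with simply connected boundary. It is a ball by the $h$-cobordism theorem, and we apply (F3) and (F2) on this ball.
\end{proof}

\subsection{A homotopy model}

A mod $2$ acyclic manifold of dimension $n\ge1$ is connected and non-compact. It therefore has the homotopy type of a complex of dimension at most $n-1$. Moreover, multiplication by $2$ is invertible on its reduced integral homology. The next lemma is the construction of \citet{Jo}, with control of the dimension.

\begin{lem}\label{lem:cw}
Let $L$ be a mod $2$ acyclic manifold of dimension $n\ge3$. By attaching countably many pairs of cells of dimensions $2,\dots,n$ to $L$, one can obtain a contractible complex $Y$ with an involution that fixes $L$ and exchanges the cells in each pair. If $L$ is the interior of a compact manifold, finitely many pairs suffice.
\end{lem}

\begin{proof}
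Triangulate $L$. For $k=2,\dots,n-1$ in turn, attach $k$-cells along generators of $\pi_{k-1}$, together with their mirror images. The resulting complex $Y'$ is $(n-2)$-connected and has the homotopy type of an $(n-1)$-complex. Its only reduced homology group is therefore $P=H_{n-1}(Y')=\pi_{n-1}(Y')$, which is free abelian.

Let $G$ be the group generated by the involution, and consider the exact sequence of bounded complexes of $\Z G$-modules
\[
0\to\tilde C_*(L)\to\tilde C_*(Y')\to C_*(Y',L)\to0 .
\]
The Tate cohomology of $G$ with coefficients in the first complex vanishes, because $2$ acts invertibly on its homology. It vanishes for the third complex, which consists of free modules. Hence $\hat H^*(G;P)=0$. A cohomologically trivial $\Z G$-module that is free over $\Z$ is projective \citep[Section VI.8]{Bro}, so $P$ is projective.

If $L$ is the interior of a compact manifold, finitely many cells suffice so far. Then $P$ is finitely generated, and hence free \citep{Re}. In general, attach countably many further pairs of $(n-1)$-cells by constant maps to $L$. This adds a free module of infinite rank to $P$, and the sum is free by Eilenberg's swindle. In both cases, we finish by attaching a pair of $n$-cells for each element of a $\Z G$-basis. The result is simply connected and acyclic.
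\end{proof}

\subsection{A symplectic converse to Smith's theorem}

\begin{thm}\label{thm:sets}
Let $L$ be a manifold of dimension $n\ge1$ without boundary. There exists $\T\in\HH$ with $L(\T)$ diffeomorphic to $L$ if and only if $L$ is parallelisable and mod $2$ acyclic. If such an $L$ is the interior of a compact manifold, then $\T$ can be chosen homogeneous at infinity.
\end{thm}

\begin{proof}
Suppose that $L=L(\T)$. We have seen that $L$ is mod $2$ acyclic. So $2$ is invertible on its reduced cohomology with any constant coefficients, and hence on $\widetilde{KO}(L)$, by the Atiyah--Hirzebruch spectral sequence. Since $L$ is Lagrangian, $TL\oplus TL\cong T\R^{2n}|_L$ is trivial. Thus $TL$ is stably trivial. A stably trivial bundle of rank $n$ over an $(n-1)$-complex is trivial.

Conversely, let $L$ be mod $2$ acyclic, and fix a framing of $TL$. If $n\le2$, then $L\cong\R^n$ and $\T=\mathrm{id}$ will do. Let $n\ge3$, and take $Y$ from Lemma~\ref{lem:cw}. Choose an exhausting Morse function on $L$ with one local minimum, no local maxima and distinct critical values. If $L$ is the interior of a compact manifold, choose it with finitely many critical points.

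Attaching maps have compact images. So we can exhaust $Y$ by compact invariant sets $Y_0\subset Y_1\subset\cdots$ with the following properties. Each $L_i=Y_i\cap L$ is a regular sublevel set, and $Y_0=L_0$ is a disc. The set $Y_{i+1}$ arises from $Y_i$ by first enlarging $L_i$ past at most one critical point, and then attaching at most one pair of cells.

We construct flexible Weinstein domains $(X_0,\lambda)\subset(X_1,\lambda)\subset\cdots$ of dimension $2n$ with the following data, each extending the previous ones:
\begin{itemize}
\item[(a)] an involution $S$ of $X_i$ with $S^*\lambda=-\lambda$;
\item[(b)] an equivariant map $u:Y_i\to X_i$ that is a homotopy equivalence and takes $L_i$ diffeomorphically onto the fixed set;
\item[(c)] a continuous symplectic trivialisation $\tau:TX_i\to\R^{2n}$ that satisfies $\tau\circ dS=R\circ\tau$ and restricts to the chosen framing of $TL_i$.
\end{itemize}
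Along the fixed set, the two eigenspaces of $dS$ are dual under $\omega$. So the framing determines $\tau$ there. We start with the unit ball $X_0$ and $S=R$, extending $\tau$ from the fixed disc.

\medskip\noindent\emph{Enlarging the fixed set.}
Add to $X_i$ the collar $[0,1]\times\partial X_i$ of the symplectisation, and extend $S$ as a product. Suppose that $L_{i+1}\setminus L_i$ contains a critical point, of index $1\le k\le n-1$. The model handle of \citet{We} lies in $\R^{2n}$ and has the Liouville field
\[
\sum_{j\le k}\big(2p_j\partial_{p_j}-q_j\partial_{q_j}\big)+\frac12\sum_{j>k}\big(p_j\partial_{p_j}+q_j\partial_{q_j}\big).
\]
Both the handle and this field are invariant under $R$. The fixed part of the handle is an $n$-dimensional smooth $k$-handle.

In the boundary of our domain, and in the attaching hypersurface of the model, the involution reverses the contact form and its fixed set is Legendrian. Near such a Legendrian there are coordinates in which the contact form is $dz+y\,dx$ and the involution is $(x,y,z)\mapsto(x,-y,-z)$. This is the usual neighbourhood theorem, proved with an invariant tubular neighbourhood and with anti-invariant forms in Moser's argument. The attaching map $S^{k-1}\times D^{n-k}\to\partial L_i$ therefore extends to an equivariant germ that matches the contact forms. We attach the Weinstein handle by this germ.

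Call the resulting domain $W$; if there is no critical point, $W$ is just $X_i$ with its collar. The involution extends to $W$, with fixed set $L_{i+1}$. Both $W$ and $X_i\cup L_{i+1}$ retract equivariantly onto the union of $X_i$ with the core of the handle, prolonged through the collar. Hence $X_i\cup L_{i+1}$ is an equivariant deformation retract of $W$. It follows that $u$ extends to a homotopy equivalence $Y_i\cup L_{i+1}\to W$. It also follows that $\tau$, which is prescribed on $X_i\cup L_{i+1}$, extends equivariantly to $W$.

\medskip\noindent\emph{Attaching a pair of handles.}
Suppose that a pair of $k$-cells is attached next, $2\le k\le n$. Compose the attaching map of one of them with $u$. As $(W,\partial W)$ is $(n-1)$-connected, the result is homotopic to a map $\varphi:S^{k-1}\to\partial W$. Regard $S^{k-1}$ as the attaching sphere of the model handle. Then $\tau^{-1}$ is a symplectic bundle isomorphism
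\[
T\R^{2n}|_{S^{k-1}}\to\varphi^*TW .
\]
Each side is the sum of the contact hyperplane and the plane framed by the Liouville and Reeb vectors. The space of symplectic $2$-frames has the homotopy type of $S^{2n-1}$, and $k-1<2n-1$. After a homotopy, the isomorphism therefore matches these frames and the contact hyperplanes. It then defines a formal isotropic immersion of $S^{k-1}$ with framed symplectic normal bundle. Gromov's $h$-principle for isotropic immersions \citep{EM} deforms it to a genuine one, with image $\Lambda$.

The sphere and the fixed set in $\partial W$ have dimension at most $n-1$, while $\dim\partial W=2n-1$. Perturb the immersion locally by contact flows. By general position we can make $\Lambda$ embedded and disjoint from the fixed set, and then also disjoint from $S\Lambda$. If $k=n$, apply (F1) in a ball $U$ that is disjoint from $S\Lambda$ and from $SU$. After this, $\Lambda$ and $S\Lambda$ are still disjoint. They have loose charts in $U$ and $SU$ respectively, so they form a loose link.

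Attach a handle along $\Lambda$ by a germ $\psi$ realising the framing. Attach a second handle by $S\circ\psi\circ R$, and call the result $X_{i+1}$. The involution extends, mapping one copy of the model to the other by $R$, and it acquires no new fixed points. All our modifications were isotropic regular homotopies, so $d\psi$ is homotopic to $\tau^{-1}$ along the sphere. Hence $\tau$ extends over the first handle. Also $u$ extends over the first cell, by the homotopy to $\Lambda$ followed by the core. Extending both by symmetry gives (a)--(c).

\medskip\noindent\emph{The limit.}
Let $X=\bigcup_iX_i$. If $L$ is the interior of a compact manifold, we instead stop when all critical points and cells have been used, and take the completion. The Liouville field is complete, since an escaping trajectory spends unit time in each collar. Thus $X$ is a flexible Weinstein manifold. By (b), it is contractible and $\Fix S\cong L$. Lemma~\ref{lem:rec} identifies $X$ with $(\R^{2n},\omega_0)$, and we put $\T=R\circ S$. In the finite case the lemma also gives $\T^*\lambda_0=\lambda_0$ outside a compact set.
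\end{proof}

\section{Universal approximation}\label{sec:ua}

\subsection{Failure with three or more degrees of freedom}

A map whose symmetry set is not homeomorphic to $\R^n$ does not have the form \eqref{eq:fact}. It could still be a limit of such maps, because a loop in the symmetry set of an approximation might be contracted far outside the region of approximation. The next lemma rules this out for punctured closed manifolds. It needs only uniform closeness, and its proof is a parametrised Borsuk--Ulam argument in the spirit of \citet{Do}.

\begin{lem}\label{lem:persist}
Let $S$ be a smooth involution of $\R^d$ whose fixed set $L$ is diffeomorphic to $\Sigma\setminus\{*\}$, where $\Sigma$ is a closed connected manifold of dimension at least two. Then there are a closed ball $B$ about the origin and $\varepsilon>0$ with the following property. Let $\hat S$ be a continuous involution of $\R^d$ with $|\hat S-S|<\varepsilon$ on $B$, whose fixed set $\hat L$ is a neighbourhood retract. Then $\pi_1(\hat L,\hat x)$ maps onto $\pi_1(\Sigma)$ for some $\hat x\in\hat L$.
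\end{lem}

\begin{proof}
Collapsing a disc about $*$ gives a map $\rho:L\to\Sigma$ that is onto on $\pi_1$ and equals $*$ outside a compact set. Choose loops $\gamma_1,\dots,\gamma_m$ in $L$, based at $x_0$, whose images generate $\pi_1(\Sigma)$. Choose $r$ so that these loops lie in $\{|z|<r\}$, and so that $\rho=*$ where $|z|\ge r$. Put $B=\{|z|\le r+1\}$.

Let $\pi:N\to L$ be a retraction of an open neighbourhood, with $|\pi(z)-z|<1$. Then $\rho\circ\pi$ extends, by the constant $*$, to a continuous map
\[
\bar\rho:N\cup(\R^d\setminus B)\to\Sigma .
\]
The compact set $B\setminus N$ contains no fixed point of $S$. For small $\varepsilon$ it contains no fixed point of $\hat S$ either, so $\bar\rho$ is defined on the whole of $\hat L$. It suffices to shadow the loops $\gamma_j$ by loops in $\hat L$. Fix $0<\delta<1$ such that their $2\delta$-neighbourhood lies in $N$.

Define continuous maps $F_k:\R^d\times S^k\to\R^d$ inductively. Let $F_0(z,1)=z$ and $F_0(z,-1)=\hat Sz$. On the upper hemisphere of $S^{k+1}$ put
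\[
F_{k+1}\big(z,(\sqrt{1-s^2}\,v,s)\big)=(1-s)F_k(z,v)+sz,\qquad v\in S^k,\quad 0\le s\le1 .
\]
On the lower hemisphere put $F_{k+1}(z,w)=\hat SF_{k+1}(z,-w)$. By induction the two definitions agree on the equator, and $F=F_d$ satisfies
\begin{equation}\label{eq:F}
F(z,-v)=\hat SF(z,v),\qquad F(z,v)=z\ \text{ for } z\in\hat L .
\end{equation}
Let $x$ lie on one of the loops. If $|y-x|\le1$, then $|\hat Sy-x|\le K_0|y-x|+\varepsilon$, where $K_0\ge1$ is a Lipschitz constant of $S$ on $B$. Induction on $k$ gives, with $K=(d+1)K_0^{d+1}$,
\begin{equation}\label{eq:est}
|F(z,v)-x|\le K(|z-x|+\varepsilon)
\end{equation}
whenever the right-hand side is at most $1$. We require that $K(K+1)\varepsilon<\delta$.

By the Borsuk--Ulam theorem, $F(x_0,v)=F(x_0,-v)$ for some $v\in S^d$. This point $\hat x$ lies in $\hat L$, and $|\hat x-x_0|\le K\varepsilon$. For $\gamma=\gamma_j$ define
\[
f(t,v)=F\big(\gamma(t)+\hat x-x_0,\,v\big),\qquad(t,v)\in[0,1]\times S^d .
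\]
By \eqref{eq:F} and \eqref{eq:est}, we have $f(0,v)=f(1,v)=\hat x$ and $|f(t,v)-\gamma(t)|<\delta$.

The map $f-\hat Sf$ is odd in $v$. It is thus a section, over $[0,1]\times\R P^d$, of the sum of $d$ copies of the tautological line bundle. Approximate it within $\eta$ by a smooth section that is transverse to zero, also on the boundary. The zero set is a compact one-manifold. It has an odd number of points on each end, since the top Stiefel--Whitney class is nonzero. Hence it contains an arc joining the two ends. Lift this arc to a path $(t(s),v(s))$ in $[0,1]\times S^d$. Then
\[
\beta(s)=f(t(s),v(s))
\]
is a loop in $B$, based at $\hat x$, with $|\beta(s)-\gamma(t(s))|<\delta$ and $|\beta-\hat S\beta|<\eta$.

By compactness of $B$, the loop $\beta$ is uniformly close to $\hat L$ when $\eta$ is small. The neighbourhood retraction then moves it, by less than $\delta$, to a loop $\hat\gamma_j$ in $\hat L$ based at $\hat x$. The straight-line homotopy from $\hat\gamma_j(s)$ to $\gamma_j(t(s))$ stays in $N$, and it moves the base point along the same segment for all $j$. So the loops $\bar\rho\circ\hat\gamma_j$ generate $\pi_1(\Sigma)$.
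\end{proof}

The retract hypothesis holds whenever $\hat S$ is topologically conjugate to a $C^1$ involution.

\begin{thm}\label{thm:fail}
Let $n\ge3$ and $m\ge1$. There exist $\T\in\HH$, homogeneous at infinity, and $\varepsilon>0$ with the following property. If $\hat\T$ is a reversible homeomorphism of $\R^{2n}$ whose symmetry set is a neighbourhood retract, and $|\hat\T-\T|<\varepsilon$ on the closed unit ball, then
\[
\dim H_1\big(L(\hat\T);\Z_3\big)\ge m .
\]
In particular, for every homeomorphism $g$ of $\R^{2n}$,
\begin{equation}\label{eq:gap}
\sup_{|x|\le1}\big|\T(x)-R\circ g^{-1}\circ R\circ g(x)\big|\ge\varepsilon .
\end{equation}
Moreover, $\bigcup_\ell\HH_\ell$ is nowhere dense in $\HH$.
\end{thm}

\begin{proof}
Let $M$ be the connected sum of $m$ copies of the lens space $S^3/\Z_3$, with an open ball removed. It is parallelisable and mod $2$ acyclic. The closed $n$-manifold
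\[
\Sigma=\partial(M\times D^{n-2})
\]
is therefore stably parallelisable, and by Lefschetz duality it has the mod $2$ homology of $S^n$. The projection $\Sigma\to M$ has a section, so $\pi_1(\Sigma)$ maps onto $\Z_3^m$. The manifold $\Sigma\setminus\{*\}$ is parallelisable, mod $2$ acyclic, and the interior of a compact manifold. Theorem~\ref{thm:sets} realises it as $L(\T)$, with $\T$ homogeneous at infinity.

Apply Lemma~\ref{lem:persist} to $S=R\circ\T$, and conjugate by a dilation so that $B$ becomes the unit ball. Since $R$ is an isometry, the first assertion follows. It implies \eqref{eq:gap}, because the symmetry set of a map \eqref{eq:fact} is a contractible retract of $\R^{2n}$.

Finally, let $\mathbf A$ be the closure of the symplectic conjugacy class of $R$ among anti-symplectic involutions. It is invariant under conjugation by symplectomorphisms and by dilations, and $S\notin\mathbf A$. Hence the involutions \eqref{eq:alex} with $s>0$, and their symplectic conjugates $g^{-1}S_sg$, lie outside $\mathbf A$. As $s\to0$, the latter converge to $g^{-1}Rg$. So $\mathbf A$ has empty interior.
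\end{proof}

The bound \eqref{eq:gap} is independent of the depth, width and type of the layers. It applies to the non-symplectic Real NVP networks of \citet{VWTKL}, and to the reversible networks one could build from the symplectic layers of \citet{Jin} or \citet{Bu}. It also applies to any learned complete reversible flow $\phi_t$, since $\phi_t=R\circ\phi_{t/2}^{-1}\circ R\circ\phi_{t/2}$.

\subsection{A universal central layer}

Inserting a fixed map $\C\in\HH$ in the middle of \eqref{eq:fact} gives the networks
\begin{equation}\label{eq:central}
R\circ g^{-1}\circ R\circ\C\circ g .
\end{equation}
They are still exactly reversible, and they are symplectic if $g$ is. Their symmetry sets are the copies $g^{-1}(L(\C))$ of $L(\C)$.

\begin{thm}\label{thm:repair}
Let $n\ge3$. There exists $\C\in\HH$ such that the networks \eqref{eq:central}, with $g$ a composition of polynomial H\'enon maps, approximate every $\T\in\HH$ that is homogeneous at infinity. For every $\C$ with this property, $H_1(L(\C);\Z_3)$ is infinite-dimensional.
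\end{thm}

\begin{proof}
The second statement follows from Theorem~\ref{thm:fail}.

Let $S=R\circ\T$, with $\T$ homogeneous at infinity. For large $c$, the domain $\Omega=\{|x|^2+|Sx|^2\le c\}$ is invariant and star-shaped, with boundary transverse to the rays. Its boundary meets $\Fix S$, which is connected and unbounded. Near the boundary, $S^*\lambda_0=-\lambda_0$.

Choose a countable dense set of such involutions. Let $(S_j,\Omega_j)$ be a sequence in which each of them occurs with arbitrarily large domains. Starting from $\Omega_1$, repeatedly add a collar and join the next $\Omega_j$ by an invariant $1$-handle attached at fixed points, as in the proof of Theorem~\ref{thm:sets}. That construction only uses the anti-invariance of the Liouville form near the boundary. We obtain a contractible Weinstein manifold with handles of index $0$ and $1$, and an anti-symplectic involution $S_\infty$ that restricts to $S_j$ on $\Omega_j$. Identify this manifold with $\R^{2n}$ by Lemma~\ref{lem:rec}.

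A symplectic embedding of a compact star-shaped domain into $\R^{2n}$ extends to a symplectomorphism: rescale it to an affine map as in \eqref{eq:alex}, and cut off the generating Hamiltonian. So there are symplectomorphisms $g_j$ with $g_j^{-1}S_\infty g_j=S_j$ on $\Omega_j$. Put $\C=R\circ S_\infty$, and approximate the $g_j$ by compositions of H\'enon maps.
\end{proof}

\section{One and two degrees of freedom}\label{sec:low}

\subsection{Exact factorisation}

We first show that, for maps homogeneous at infinity, the condition $n\ge3$ in Theorem~\ref{thm:fail} is sharp. For $n=2$ the proof is an equivariant version of the argument of \citet{Gr}, in the form given by \citet[Section 9.4]{MS}. Related arguments appear in \citet{KS}.

\begin{thm}\label{thm:low}
Let $\T\in\HH$. Suppose that $n=1$, or that $n=2$ and $\T$ is homogeneous at infinity. Then $\T=R\circ g^{-1}\circ R\circ g$ for a symplectomorphism $g$. In particular, $\T$ lies in the closure of $\bigcup_\ell\HH_\ell$.
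\end{thm}

\begin{proof}
Let $n=1$. The fixed set of $S=R\circ\T$ is a properly embedded line, and $S$ exchanges its two sides. So an orientation-preserving diffeomorphism conjugates $S$ to $R$. It carries $\omega_0$ to an area form $\omega_1$ of infinite total area with $R^*\omega_1=-\omega_1$. After a radial diffeomorphism, $\omega_0$ and $\omega_1$ give the same area to each disc $\{|x|\le j\}$, $j\in\mathbb N$. Then $\omega_1-\omega_0=d\beta$, where $\beta$ pulls back to zero on each circle $\{|x|=j\}$. By averaging, we may assume that $R^*\beta=-\beta$. Moser's vector field is then $R$-invariant and tangent to these circles. It is therefore complete, and its flow makes the conjugacy symplectic.

Let $n=2$. We first reduce to the case $S=R$ at infinity. The involution $S$ acts on the sphere $S^3$ of rays, with fixed points. It preserves the standard contact structure and reverses its coorientation. By the uniqueness of the real tight three-sphere \citep{OS,OO}, such an involution is conjugate to $R|_{S^3}$ by a contactomorphism. Composing with $R$ if necessary, we may assume that this contactomorphism preserves the coorientation. It is then contact isotopic to the identity \citep{El92}. Lift the isotopy to a homogeneous Hamiltonian isotopy of $\R^4\setminus0$, and cut it off near the origin. After conjugating by its time-one map, $S=R$ outside a compact subset of an open bidisc $D\times D$.

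Compactify $D$ to a sphere by adding a point $\infty$. Then $\omega_0$, $R$ and $S$ extend to $S^2\times S^2$. Choose a compatible almost complex structure $J$ with $dS\circ J=-J\circ dS$. We can take $J$ to be the product structure on $(S^2\times U)\cup(U\times S^2)$, where $U$ is a small round disc about $\infty$. The two factors have equal areas. By Gromov's theorem, the $J$-holomorphic spheres in the horizontal and vertical classes form two smooth transverse foliations, and leaves of different foliations meet exactly once.

Let $\Psi(z,w)$ be the intersection of the vertical leaf through $(z,\infty)$ with the horizontal leaf through $(\infty,w)$. Then $\Psi$ is a diffeomorphism. Since $S$ preserves both foliations, $S\circ\Psi=\Psi\circ R$. On $S^2\times U$ we have
\[
\Psi(z,w)=(\zeta(z,w),w),
\]
where $\zeta$ is holomorphic in $w$, and $\zeta(z,w)=z$ if $w=\infty$ or $z\in U$. Replace $\zeta(z,w)$ by $\zeta(z,\chi(w))$. Here $\chi$ is a monotone radial self-map of $U$, equal to $\infty$ near $\infty$ and to the identity near $\partial U$. Make the corresponding change on $U\times S^2$.

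The new $\Psi$ is an equivariant diffeomorphism, equal to the identity outside a compact subset of $D\times D$. As $\chi$ has non-negative Jacobian, the form $\omega_1=\Psi^*\omega_0$ is still positive on all horizontal and vertical spheres. Hence $\omega_0\wedge\omega_1>0$, and all the forms $(1-t)\omega_0+t\omega_1$ are symplectic. Since $H^2_c(D\times D)=0$, the difference $\omega_1-\omega_0$ has a compactly supported primitive, which we may take to be anti-invariant under $R$. Moser's argument gives a compactly supported $\phi$ that commutes with $R$ and satisfies $\phi^*\omega_1=\omega_0$. We take $g=(\Psi\circ\phi)^{-1}$, extended to $\R^4$ by the identity.
\end{proof}

\subsection{A knotted symmetry plane}

For $n=2$ the symmetry set is always a plane. Without a condition at infinity, this plane can be knotted. We construct an example as an increasing union, modelled on the contractible three-manifold of \citet{Wh}.

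\begin{thm}\label{thm:four}
For $n=2$ there exists $\T\in\HH$ that is not of the form \eqref{eq:fact} for any homeomorphism $g$.
\end{thm}

\begin{proof}
Let $V=(\R/2\pi\Z)\times\R^3$, with coordinates $(\theta,I,q,p)$ and the symplectic form $\omega=d\lambda$, where $\lambda=I\,d\theta+p\,dq$. The anti-symplectic involution
\[
\sigma(\theta,I,q,p)=(-\theta,I,q,-p)
\]
fixes two planes. It commutes with the dilations $d_s(\theta,I,q,p)=(\theta,s^2I,sq,sp)$, which multiply $\omega$ by $s^2$. Put $V_s=\{|I|<s^2,\ |q|<s,\ |p|<s\}$, and let $c(\theta)=(\theta,0,0,0)$ be the core circle.

For a space $A$ with an involution, let $A^*$ be the quotient of the complement of the fixed set. The function $\cos(\theta+ip)$ gives a homotopy equivalence from $V^*$ to $\mathbb C\setminus\{1,-1\}$. Thus $\pi_1(V_s^*)=\pi_1(V^*)$ is free on two meridians $a$ and $b$, about $1$ and $-1$, joined along the real segment.

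\medskip\noindent\emph{An equivariant embedding.}
Choose a path $(\theta(t),p(t))$, $0\le t\le\pi$, as follows. It starts at $(0,0)$, runs along $p=0$ almost to $(\pi,0)$, goes once around that point, and returns along $p=0$ to $(0,0)$. Let it equal $(t,0)$ near $t=0$ and $(\pi-t,0)$ near $t=\pi$. Put
\[
c'(t)=(\theta(t),\cos t,0,p(t)),\qquad c'(-t)=\sigma c'(t).
\]
Then $c'$ is a smoothly embedded invariant circle, and it is null-homotopic in $V$.

Its symplectic normal bundle has an equivariant trivialisation. Indeed, choose a nonvanishing section over $[0,\pi]$ that is fixed by $d\sigma$ at the endpoints, and reflect it. The equivariant isotropic neighbourhood theorem now gives, for small $\eta$, an equivariant symplectic embedding $e:V_\eta\to V$ with $e\circ c=c'$.

In the quotient, the arc $c'([0,\pi])$ starts and ends at $1$ and winds twice around $-1$. So $e$ sends the two generators of $\pi_1(V_\eta^*)$ to $a^{\pm1}$ and $b^{2}a^{\pm1}b^{-2}$, for a suitable orientation of $b$. Two non-commuting elements of a free group generate it a subgroup freely. Therefore
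\begin{equation}\label{eq:inj}
e_*:\pi_1(V_\eta^*)\to\pi_1(V^*)\quad\text{is injective.}
\end{equation}

\medskip\noindent\emph{The circle $c'$ lies in a symplectic ball.}
Here we ignore the involution. As $\dim V=4$, there is a smooth isotopy $c_t$ from $c_0=c'$ to a circle inside a Darboux ball. Extend it to a family of symplectic embeddings $h_t:V_\delta\to V$ with $h_t\circ c=c_t$, such that $h_1(V_\delta)$ lies inside that ball. Put $A(t)=\oint_{c_t}\lambda$. The integral of $\lambda$ over the embedded circle
\[
\theta\mapsto h_t(\theta,0,u\cos\nu\theta,v\sin\nu\theta),\qquad\nu\in\mathbb N,
\]
equals $A(t)-\pi\nu uv$. First raise $u$ from $0$ to $\delta/2$, with $t=v=0$. Then let $t$ run from $0$ to $1$, with $v=(A(t)-A(0))/(\pi\nu u)$. For large $\nu$ we have $|v|<\delta$ throughout. This is an isotopy of embedded circles along which $\oint\lambda$ is constant, so it extends to a compactly supported Hamiltonian isotopy. Pulling the Darboux ball back, we obtain a symplectically embedded closed ball $Q\subset V$ that contains $c'$ in its interior.

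\medskip\noindent\emph{The limit.}
Shrink $\eta$ so that $e(V_\eta)\subset\Int Q$, and choose $\kappa>1$ with $Q\subset V_{\kappa\eta}$. Let $X$ be the direct limit of the manifolds $X_j=V_{\kappa^j\eta}$ under the equivariant symplectic embeddings
\[
d_\kappa^{\,j}\circ e\circ d_\kappa^{-j}:X_j\to X_{j+1}.
\]
It is a symplectic manifold with an anti-symplectic involution $S$. The balls $Q_j=d_\kappa^{\,j}(Q)\subset X_{j+1}$ exhaust $X$. They satisfy $Q_j\subset\Int Q_{j+1}$, and their radii tend to infinity.

By \citet{Mc}, any two symplectic embeddings of a closed four-ball into an open four-ball differ by a compactly supported symplectomorphism of the latter. We can therefore choose the symplectic parametrisations of the $Q_j$ inductively, so that each extends the previous one. Hence $X$ is symplectomorphic to $(\R^4,\omega_0)$.

By \eqref{eq:inj}, the group $\pi_1(X^*)=\varinjlim\pi_1(X_j^*)$ contains a free group of rank two. For the involution $R$, the corresponding group is $\Z$. So $S$ is not topologically conjugate to $R$, and we take $\T=R\circ S$.
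\end{proof}

\section{Conclusion}

We have determined which manifolds arise as symmetry sets of reversible symplectic maps of the standard phase space. Networks of the form \eqref{eq:fact} produce only one of them, $\R^n$. From three degrees of freedom on, this forces a uniform error on some targets that no choice of layers or weights can remove. For targets that are homogeneous at infinity this threshold is sharp, and one fixed central layer restores universality. Our proof of the existence of that layer does not give a formula for it.

Two questions remain for targets with no condition at infinity. The first is whether the original networks are universal when $n=2$, where Theorem~\ref{thm:four} excludes exact factorisation but not approximation. The second is whether a single central layer suffices when $n\ge3$.

\end{document}
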